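# Acceptance-rejection with Halton sequences: between the Monte Carlo and the low-discrepancy rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The acceptance-rejection method has been run successfully with Halton points in place of pseudorandom numbers, but the known error bound for this combination is no better than the Monte Carlo rate. We consider univariate targets and view the acceptance probability as a function $w$ of the uniform input. If $w$ is piecewise convex or concave, we prove that the points accepted from $N$ proposals have discrepancy $o(N^{-1/2})$, with an explicit rate and for every starting point. This follows from a new bound: the $d$-dimensional Halton sequence, $d\ge2$, has isotropic discrepancy $o(N^{-1/d})$. In the other direction, if $w$ has a continuous nonzero second derivative on some interval, then the root mean square discrepancy under a random start is at least a constant times $N^{-49/50}$. The low-discrepancy property is therefore lost. Both results apply to well known gamma and beta generators.

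## 1. Introduction

Simulation requires samples from nonuniform distributions, and when the distribution function is costly to invert, these are often produced by acceptance-rejection. In the Monte Carlo (MC) version of the method, $N$ proposals give a sample whose Kolmogorov-Smirnov distance from the target is of order $N^{-1/2}$. The quasi-Monte Carlo (QMC) method replaces the random inputs by a low-discrepancy sequence. Combined with inversion, it reduces this distance to $O(N^{-1}\log N)$.

Nguyen and Ökten [11] proved that acceptance-rejection driven by a low-discrepancy sequence converges to the target. Their experiments use random-start Halton sequences, and the goodness-of-fit statistics they report are far below those of MC. They point out that it is unknown whether the accepted points are again of low discrepancy.

Does the method, with Halton points, in fact converge faster than MC? The available theory does not say. The error is controlled by the isotropic discrepancy, that is, the discrepancy with respect to convex sets. The best bound we know for the $d$-dimensional Halton sequence is Larcher's $O(N^{-1/d})$ [8]; see the account in [12]. For a univariate target $d=2$, and this is exactly the MC rate. No lattice point set has isotropic discrepancy of smaller order [12], although probabilistic constructions [2, 15] come close to Schmidt's lower bound $N^{-2/(d+1)}$ [13].

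Zhu and Dick proved the bound $O(N^{-1/d})$ for acceptance-rejection with nets [18], and better bounds for stratified random inputs [19]. Building on Brandolini et al. [3], they also obtained $O(N^{-2/3}\log N)$ for certain Kronecker sequences and $O(N^{-2/3})$ for Fibonacci lattices [20]. These last two results require nonvanishing curvature, which excludes straight pieces and inflection points, and they do not cover Halton points.

In this paper we show that, under mild conditions, the Halton rate lies strictly between the two classical rates. Put
$$\omega(N)=\frac{\log\log N}{\log\log\log N}.$$
In Section 3 we improve Larcher's bound, in every dimension $d\geq2$, by a factor $e^{-\delta\omega(N)}$. It follows that Halton acceptance-rejection beats MC whenever the acceptance function is piecewise convex or concave. No curvature is needed, and the same statement is false for the Sobol' sequence. In Section 4 we show that one curved arc in the acceptance function forces a root mean square discrepancy of order at least $N^{-49/50}$. For Halton points this answers the question of [11] in the negative. Section 5 treats gamma and beta generators.

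Several of our tools have precedents. Characters of the $b$-adic integers were used in discrepancy theory by Hellekalek [6]. Product formulas for Fourier transforms of digital functions are standard; see Mauduit and Rivat [10]. Levin [9] applied $p$-adic linear forms in logarithms to the $L_2$-discrepancy of the Halton sequence for boxes. Our count of digit changes, and with it the function $\omega$, follows the method of Stewart [14]. The main new step is Lemma 3.3, which shows that digital functions in coprime bases cannot correlate along a line.

## 2. The acceptance-rejection algorithm with Halton points

Let $b_1,\dots,b_d\ge2$ be pairwise coprime, $d\geq 2$, and write $p=b_1$, $q=b_2$. For a $b$-adic integer $x=\sum_{r\ge0}x_rb^r$, let $\phi_b(x)=\sum_{r\ge0}x_rb^{-r-1}$. A *start* is a vector $\xi=(\xi_1,\dots,\xi_d)$ in which $\xi_i$ is a $b_i$-adic integer. The Halton sequence with start $\xi$ is
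$$z_n=\big(\phi_{b_1}(\xi_1+n),\dots,\phi_{b_d}(\xi_d+n)\big),\qquad n=0,1,\dots$$
The classical sequence has $\xi=0$. Independent uniform digits give the random-start sequence [16], in which each $z_n$ is uniform on the cube.

Let $f$ be the target density and $g$ a positive proposal density on the same open interval. Let $F$ and $G$ be their distribution functions, and suppose $f\le Cg$. The *acceptance function* is
$$w(u)=\frac{f(G^{-1}(u))}{C\,g(G^{-1}(u))},\qquad 0<u<1.$$

**Algorithm 1: QMC acceptance-rejection with Halton points ($d=2$).**

1. Choose a start $\xi$.
2. For $n=0,\dots,N-1$, write $z_n=(u_n,v_n)$.
3. Accept $G^{-1}(u_n)$ if $z_n\in(0,1)^2$ and $v_n\le w(u_n)$.

Let $Q_{\kappa(N)}$ consist of the $\kappa(N)$ accepted points. Let $F_{\kappa(N)}(x)$ be the fraction of them below $x$, taken to be zero if there are none. Their $F$-star discrepancy is $D_F^*(Q_{\kappa(N)})=\sup_x|F_{\kappa(N)}(x)-F(x)|$. Define
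$$E(t)=\{(u,v)\in(0,1)^2:u<t,\ v\le w(u)\},\qquad \tilde F(t)=C\int_0^t w=C\operatorname{Vol}E(t),$$
$$f_t=1_{E(t)}-\tilde F(t)1_{E(1)},\qquad \Delta_N(t)=\sum_{n<N}f_t(z_n).$$
Since $\tilde F(G(x))=F(x)$, we have
$$\Delta_N(G(x))=\kappa(N)\big(F_{\kappa(N)}(x)-F(x)\big).\tag{2.1}$$

We write $e(t)=e^{2\pi it}$, and $\|t\|$ for the distance from $t$ to the nearest integer. Constants implied by $\ll$, $\asymp$ and $O$ depend only on the bases, and on $w$ where it is involved.

Next we describe the Fourier expansion used in both directions. Given a large $L$, let $B_i=b_i^{j_i}$ be the least power of $b_i$ with $B_i\ge L$. Put $B=B_1\cdots B_d$ and $j=j_1$. Divide the cube into $B$ closed boxes with sides $1/B_i$. By the Chinese remainder theorem, the boxes can be labelled $\Gamma_m$, $m\in\mathbb Z/B\mathbb Z$, so that
$$z_n\in\Gamma_{n_0+n},\qquad\text{where } n_0\equiv\xi_i \pmod{B_i}\text{ for all } i.$$
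For an integer $c$, let $\chi_c=e(cm/B)$ on the interior of $\Gamma_m$, and put $I_K(c)=\int_K\chi_c$. Fourier inversion gives
$$B\operatorname{Vol}(K\cap\Gamma_m)=\sum_{-B/2<c\le B/2}I_K(c)\,e(-cm/B).\tag{2.2}$$

Choose integers $a_i$ with
$$a_i\,B/B_i\equiv c\pmod{B_i},\tag{2.3}$$
so that $c/B\equiv\sum_i a_i/B_i \pmod 1$. The map $\phi_b$ reverses digits. Hence, almost everywhere,
$$\chi_c(x)=\prod_{i=1}^dU_i(B_ix_i),\qquad U_i(x)=\prod_{r\ge0}e\big(a_i\varepsilon_r/b_i^{\,r+1}\big),$$
where $\varepsilon_0,\varepsilon_1,\dots$ are the base $b_i$ digits of $\lfloor x\rfloor$. We use two properties of these functions.

* **(P1)** $U_i(nb_i^r+x)=U_i(nb_i^r)\,U_i(x)$ for integers $n,r\ge0$ and $0\le x<b_i^r$.
* **(P2)** If $b_i^\rho$ is the largest power of $b_i$ dividing $c$, and $\rho<j_i$, then $U_i$ has integral zero over every interval $[nb_i^{\rho+1},(n+1)b_i^{\rho+1})$.

For (P2), note that $b_i^\rho$ is also the largest power of $b_i$ dividing $a_i$, so the sum over the digit $\varepsilon_\rho$ vanishes.

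Write $U=U_1$ and $V=U_2$. Let $W(y)=\int_0^yV$ for $y\ge0$, and $W(y)=0$ for $y<0$. Suppose $0<|c|<B_2$. Then $W$ is 1-Lipschitz and $|W|\le q|c|$. Moreover, for every power $R$ of $q$ with $R\ge q|c|$, we have $W(R)=0$ and
$$W(y)=\sum_{m\ge0}V(mR)\,W_0(y-mR),\qquad W_0=W\,1_{[0,R]}.\tag{2.4}$$

## 3. Error bounds

**Theorem 3.1.** *Let $d\ge2$, and let the bases be pairwise coprime. There is $\delta>0$, depending only on the bases, such that for all large $N$, all starts, and all convex $K\subset[0,1]^d$,*
$$\left|\frac{\#\{n<N:z_n\in K\}}{N}-\operatorname{Vol}K\right|\ll N^{-1/d}e^{-\delta\omega(N)}.$$

We need the following consequence of a theorem of Yu [17]. Let $\ell$ be a prime. Let $\alpha_1,\dots,\alpha_d$ be nonzero rationals, where the numerator and denominator of $\alpha_i$ are at most $H_i\ge3$ in absolute value. Let $e_i$ be integers with $|e_i|\le E$, where $E\ge3$. If $\prod\alpha_i^{e_i}\ne1$, then
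$$\operatorname{ord}_\ell\Big(\prod\alpha_i^{e_i}-1\Big)\le C(d,\ell)\,(\log E)\prod\log H_i.\tag{3.1}$$

In the next three lemmas $L$, and hence $j$, is sufficiently large. We work with two *windows* of base $p$ digits, each described by its first position $r$ and its length $D$:
$$(r,D)=(0,D_1)\quad\text{or}\quad(r,D)=(3D_1,D_2),\qquad D_1=\lfloor\sqrt j\rfloor,\quad D_2=\lfloor j/20\rfloor .$$

**Lemma 3.2.** *There is $\delta_1\in(0,1]$, depending only on the bases, with the following property. Put $Y=\exp(\delta_1\log j/\log\log j)$. For $0<|c|\le j$, both windows, and all real $t$,*
$$\Big|p^{-D}\sum_{0\le k<p^D}U(p^rk)\,e(kt)\Big|\le Y^{-1}.$$

*Proof.* The expression inside the absolute value equals $\prod_{s=r}^{r+D-1}\sigma(x_s)$, where
$$\sigma(x)=\frac1p\sum_{\varepsilon=0}^{p-1}e(\varepsilon x),\qquad x_s=\frac{a_1}{p^{s+1}}+p^{s-r}t.$$
The variable $t$ cancels in the combination
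$$px_{s-1}-x_s=(p^2-1)a_1/p^{s+1}.$$
Call $s$ *active* if $\|(p^2-1)a_1/p^{s+1}\|\ge1/(2p)$. If $s$ is active and $r<s<r+D$, then one of $\|x_{s-1}\|$, $\|x_s\|$ is at least $1/(2p(p+1))$. The corresponding factor has modulus at most a constant smaller than 1, and each factor serves at most two values of $s$. It therefore suffices to find $\gg\log j/\log\log j$ active indices in $(r,r+D)$.

Let $A_s$ be an absolutely least residue of $(p^2-1)a_1$ modulo $p^{s+1}$. If $s$ is not active, then $|A_s|<p^s/2$, and so $A_s=A_{s-1}$.

Suppose that $j^{1/4}\le s_1<s_2<j$ and that $(s_1,s_2]$ contains no active index. Then $A=A_{s_2}$ satisfies $|A|\le p^{s_1+1}$. By (2.3),
$$A\,b_2^{j_2}\cdots b_d^{j_d}\equiv c'\pmod{p^{s_2+1}},\qquad c'=(p^2-1)c .$$
Since $0<|c'|\le p^2j$, we have $A\ne0$. The left side then exceeds $|c'|$ in absolute value, so the two sides are unequal. Apply (3.1) to $(A/c')\,b_2^{j_2}\cdots b_d^{j_d}$, with $\ell$ a prime factor of $p$. As $j_i\ll j$, we obtain
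$$s_2+1-\log_2|c'|\ll s_1\log j,\qquad\text{and hence}\qquad s_2\ll s_1\log j.$$

Thus, for integers $s\geq j^{1/4}$, every interval $(s,s(\log j)^2]\subset[0,j)$ contains an active index. For each window, $(r,r+D)$ contains an interval $[s_0,s_0j^{1/5}]$ with $s_0\ge j^{1/4}$. This supplies the required number of active indices. ∎

Note that $Y\le j$. The next lemma explains why we use two windows: a given slope can be in resonance with one of them, but not with both.

**Lemma 3.3.** *Let $H=p^{\lfloor j/3\rfloor}$. For $0<|c|\le j$, $1/j\le|\lambda|\le j$ and all real $y_0$,*
$$\Big|\int_0^HU(x)\,W(y_0+\lambda x)\,dx\Big|\ll \frac{|c|H}{Y}.$$

*Proof.* For each window, let $R$ be the least power of $q$ with $R\ge|\lambda|p^{r+D}$, and put $\beta=\lambda p^{r+D}/R$. Then $1/q<|\beta|\le1$ and $R\ge q|c|$.

Let $Z=p^{\lfloor j/4\rfloor}$. Dirichlet's theorem gives coprime integers $l,l'$ with
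$$1\le l\le Z,\qquad \big|\,l|\beta|-l'\big|\le1/Z .$$
Necessarily $1\le l'\le l$.

*Step 1: for at least one window, $l\ge p^D$.* Suppose not, and use subscripts 1 and 2 for the two windows. The rationals
$$\frac{l_1'R_1}{l_1p^{D_1}}\qquad\text{and}\qquad\frac{l_2'R_2}{l_2p^{3D_1+D_2}}$$
both lie within $qj/Z$ of $|\lambda|$. They have a common denominator smaller than $p^{4D_1+2D_2}$, and $2qj/Z<p^{-4D_1-2D_2}$. So they are equal, that is,
$$l_1'\,l_2\,p^{2D_1+D_2}=l_2'\,l_1\,(R_2/R_1).$$
Here $R_2/R_1$ is a power of $q$ larger than $p^{2D_1+D_2}/q$. Being coprime to $p$, it divides $l_1'l_2$, which is smaller than $p^{D_1+D_2}$. This is impossible, since $p^{D_1}>q$.

Fix a window with $l\ge p^D$ for the rest of the proof.

*Step 2: summing over the digits in the window.* Define
$$\Psi(y)=p^{-D}\sum_{0\le k<p^D}U(p^rk)\,W_0(y+\lambda p^rk).$$
By Plancherel's theorem and Lemma 3.2, $\|\Psi\|_2^2\le Y^{-2}q^2c^2R$. The function $\Psi$ is supported in an interval of length less than $2R$. So (2.4) gives
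$$\Big|p^{-D}\sum_{k}U(p^rk)\,W(y+\lambda p^rk)\Big|^2\le\Phi(y):=2\sum_{m\in\mathbb Z}|\Psi(y-mR)|^2 .$$
The function $\Phi$ is nonnegative and $R$-periodic, and its mean is $\ll c^2/Y^2$.

Put $T=H/p^{r+D}$, which is an integer with $T\ge Z$. Write $x=x_0+p^rk+p^{r+D}n$, where $0\le x_0<p^r$, $0\le k<p^D$ and $0\le n<T$. By (P1) and the Cauchy-Schwarz inequality,
$$\Big|\frac1H\int_0^HU(x)W(y_0+\lambda x)\,dx\Big|^2\le\frac1{Tp^r}\sum_{n<T}\int_0^{p^r}\Phi(y_0+\lambda x_0+n\beta R)\,dx_0 .\tag{3.2}$$

*Step 3: counting overlaps.* For fixed $n$, the argument of $\Phi$ in (3.2) runs over an interval of length $|\lambda|p^r=|\beta|Rp^{-D}$. A given point modulo $R$ lies in this interval only if $n\beta$ lies in a certain arc of $\mathbb R/\mathbb Z$ of length $p^{-D}$.

For $l$ consecutive values of $n$, the points $n\beta$ lie within $1/l$ of distinct points of a translate of $l^{-1}\mathbb Z/\mathbb Z$. At most $lp^{-D}+3\le4lp^{-D}$ of them lie in the arc. Since $l\le T$, each point modulo $R$ is covered at most $8Tp^{-D}$ times. The right side of (3.2) is therefore at most
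$$\frac{8}{|\lambda|p^{r+D}}\int_0^R\Phi=\frac8{|\beta|}\cdot\frac1R\int_0^R\Phi\ll\frac{c^2}{Y^2}.\qquad∎$$

**Lemma 3.4.** *For every convex $K\subset[0,1]^d$ and $0<|c|\le B/2$,*
$$|I_K(c)|\ll|c|^{3/4}L^{-1}Y^{-1/6}.$$

*Proof.* Let $b_i^{\rho_i}$ be the largest power of $b_i$ dividing both $c$ and $B_i$. The product of these powers is at most $|c|$, so some $i$ satisfies $b_i^{\rho_i}/B_i\le(|c|/B)^{1/d}<1$. Every line parallel to the $i$-th axis meets $K$ in an interval. Integrating along these lines and using (P2), we get
$$|I_K(c)|\ll(|c|/B)^{1/d}\le|c|^{1/2}/L.\tag{3.3}$$
This proves the lemma when $|c|\ge Y$. For $|c|<Y$ we show that
$$|I_K(c)|\ll c^2/(LY).\tag{3.4}$$
The lemma then follows by multiplying (3.3) to the power $5/6$ by (3.4) to the power $1/6$.

Fix $x_3,\dots,x_d$, and scale the first two coordinates by $B_1$ and $B_2$. Up to a null set, the section of $K$ is the region between a convex and a concave graph. Integrating in the second coordinate, we see that (3.4) follows from
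$$\Big|\int_JU(x)\,W(\gamma(x))\,dx\Big|\ll\frac{c^2L}{Y},\tag{3.5}$$
where $J\subset[0,B_1]$ is an open interval and $\gamma:J\to[0,B_2]$ is convex or concave. We split $J$ according to the size of the right derivative $\gamma'$, which is monotone.

* The set where $|\gamma'|>j$ has measure at most $2B_2/j$. It contributes $\ll|c|L/j$.

* The set where $|\gamma'|<1/j$ is an interval. By (P2), $U$ has integral zero over consecutive blocks of length at most $p|c|$. On each block inside the interval, $W\circ\gamma$ varies by at most $p|c|/j$. Including the two incomplete blocks, the contribution is $\ll|c|L/j+c^2$.

* The rest of $J$ consists of at most two intervals, on each of which $\gamma'$ has constant sign and $1/j\le|\gamma'|\le j$. Cut them at the multiples of $H=p^{\lfloor j/3\rfloor}$. The end pieces contribute $\ll|c|H$. On each full piece, replace $\gamma$ by its chord. This changes the integral by at most $H^2$ times the oscillation of $\gamma'$ on the piece, so by $O(H^2j)$ in total. By (P1) and Lemma 3.3, the chords contribute $\ll|c|L/Y$.

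Since $Y\le j$ and $H\ll L^{1/3}$, these estimates prove (3.5). ∎

*Proof of Theorem 3.1.* Let $\mathcal J(N)$ be the supremum of
$$|\#\{n<N':z_n\in K\}-N'\operatorname{Vol}K|$$
over all $N'\le N$, all starts and all convex $K$. Put
$$\delta=\frac{\delta_1}{24d},\qquad M=e^{\delta\omega(N)},\qquad L=N^{1/d}M.$$
Then $j\asymp\log N$ and $B\ll M^dN$. For large $N$ we also have $Y\ge M^{12d}$.

Given $K$, let $S=[-1/L,1/L]^d$ and define the convex sets
$$K^+=(K+S)\cap[0,1]^d,\qquad K^-=\{x:x+S\subset K\}.$$
The set $K^+\setminus K^-$ lies within $\sqrt d/L$ of the boundary of $K$, so its volume is $O(1/L)$. A box that meets $K$ lies in $K^+$, and a box that meets $K^-$ lies in $K$. Hence
$$B\operatorname{Vol}(K^-\cap\Gamma_{n_0+n})\le1_K(z_n)\le B\operatorname{Vol}(K^+\cap\Gamma_{n_0+n}).\tag{3.6}$$

Let $N_1=\lfloor N/16\rfloor$ and
$$\Sigma_t=\sum_{n=t}^{t+N-1}\big(1_K(z_n)-\operatorname{Vol}K\big).$$
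Any block of consecutive Halton points is an initial segment for another start. Thus $|\Sigma_0-\Sigma_t|\le2\mathcal J(N_1)$ for $0\le t<N_1$.

Average over these $t$, and insert (3.6) and (2.2). The frequency $c=0$ contributes $O(N/L)$. For $c\ne0$, the sums over $t$ and $n$ are geometric, and each is at most $B/(2|c|)$ in modulus. By Lemma 3.4, applied to $K^\pm$,
$$|\Sigma_0|\le2\mathcal J(N_1)+O\Big(\frac NL+\frac{B^2}{N_1LY^{1/6}}\sum_{c\ge1}c^{-5/4}\Big)=2\mathcal J(N_1)+O(N/L).$$

The function $\vartheta(N)=N/L=N^{1-1/d}e^{-\delta\omega(N)}$ is eventually increasing, and
$$\vartheta(N_1)/\vartheta(N)\to16^{1/d-1}\le1/4.$$
Induction on $N$ now gives $\mathcal J(N)\ll\vartheta(N)$. ∎

We call $w$ *piecewise convex or concave* if $(0,1)$ splits into finitely many intervals, on each of which $w$ is convex or concave. Jumps between the pieces are allowed.

**Corollary 3.5.** *If $w$ is piecewise convex or concave, then, uniformly in the start, the output of Algorithm 1 satisfies*
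$$D_F^*(Q_{\kappa(N)})\ll N^{-1/2}e^{-\delta\omega(N)}.$$
*In particular, the Kolmogorov-Smirnov statistic $\sqrt{\kappa(N)}\,D_F^*(Q_{\kappa(N)})$ tends to zero.*

*Proof.* Above each piece, $E(t)$ is either convex or a rectangle with a convex subset removed. By Theorem 3.1, uniformly in $t$,
$$\#\{n<N:z_n\in E(t)\}=N\tilde F(t)/C+O\big(N^{1/2}e^{-\delta\omega(N)}\big).$$
Hence $\kappa(N)\sim N/C$ and $|\Delta_N(t)|\ll N^{1/2}e^{-\delta\omega(N)}$. Now use (2.1). ∎

The bound holds for all large $N$, so it also applies when the algorithm is stopped after a prescribed number of acceptances.

## 4. Lower bounds

In this section $d=2$. The result concerns each individual density, in contrast to the lower bound of [18], where the density is chosen after the point set.

**Theorem 4.1.** *Suppose that on some interval $w$ is twice continuously differentiable and $w''\ne0$. Run Algorithm 1 with a random start. Then, for all large $N$,*
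$$\mathbb E\big[D_F^*(Q_{\kappa(N)})^2\big]\ \ge\ \mathbb E\int\big(F_{\kappa(N)}-F\big)^2\,dF\ \gg\ N^{-2+1/25}.$$

*Proof.* Choose a compact interval $I'\subset(0,1)$ on which $w$, $w'$ and $w''$ are continuous and nonzero. Let $I$ be a smaller compact interval in its interior. On $I'$ we have $d\tilde F\gg dt$. Since $\kappa(N)\le N$, it suffices by (2.1) to prove
$$\int_{I'}\mathbb E\,\Delta_N(t)^2\,dt\gg N^{1/25}.\tag{4.1}$$

*Step 1: reduction to one frequency.* Take $L=\sqrt{2N}$ and $c=1$. Then $2N\le B\ll N$ and $|W|\le q$. Almost surely $\chi_1(z_n)=e(n/B)\chi_1(z_0)$, and each $z_n$ is uniform. Therefore
$$\mathbb E\big[\Delta_N(t)\chi_1(z_0)\big]=\Big(\sum_{n<N}e(-n/B)\Big)\int f_t\chi_1 .$$
The sum has modulus at least $2N/\pi$. Define
$$\gamma(x)=B_2\,w(x/B_1),\qquad T(x)=\int_0^xU(s)W(\gamma(s))\,ds,\qquad Z(x)=T(x)-\tilde F(x/B_1)\,T(B_1).$$
Then $\int f_t\chi_1=Z(B_1t)/B$, and the Cauchy-Schwarz inequality gives $\mathbb E\,\Delta_N(t)^2\gg|Z(B_1t)|^2$.

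Let $H$ now be a power of $p$ with $H\asymp L^{2/25}\asymp N^{1/25}$. To prove (4.1), we need
$$\int_{B_1I'}|Z|^2\gg LH.\tag{4.2}$$

*Step 2: localization.* Let $\psi(x)=\sin(2\pi x/H)$ on $[0,H]$, and $\psi=0$ elsewhere. For each of the $\asymp L/H$ integers $n$ with $nH\in B_1I$, put
$$S_n=\int_0^H\psi(x)\,T'(nH+x)\,dx .$$
We have $|T(B_1)|\ll L$ and $\int\psi=0$, and $w$ is Lipschitz on $I'$. So replacing $T'$ by $Z'$ changes $S_n$ by $O(H^2/L)$. Integration by parts then gives
$$|S_n|^2\ll\frac1H\int_{nH}^{(n+1)H}|Z|^2+1.$$
Thus (4.2) will follow from
$$\sum_n|S_n|^2\gg L.\tag{4.3}$$

*Step 3: the mean square over all lines.* Let $\Lambda=\gamma'(B_1I)$. This interval has length $|\Lambda|\asymp1$, and $\lambda_*=\max_{\lambda\in\Lambda}|\lambda|\ll1$. Let $R$ be the least power of $q$ with $R\ge K_0H^2$, where the constant $K_0$ is chosen below. With $W_0$ as in (2.4), put
$$\Phi(\lambda,y)=\int_0^H\psi(x)U(x)\,W_0(y+\lambda x)\,dx .$$
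Write $\hat\varphi(t)=\int\varphi(x)e(-tx)\,dx$. By Plancherel's theorem,
$$\int_\Lambda\int_{\mathbb R}|\Phi|^2\,dy\,d\lambda=\int_{\mathbb R}|\hat W_0(t)|^2\int_\Lambda|\widehat{\psi U}(-\lambda t)|^2\,d\lambda\,dt.\tag{4.4}$$

Suppose $\varphi$ has compact support and is constant on each $[k,k+1)$. Then
$$2\pi it\,\hat\varphi(t)=\sum_k\big(\varphi(k)-\varphi(k-1)\big)e(-kt).$$
So the integral of $|\hat\varphi|^2$ over any unit interval at bounded distance from the origin is $\gg\sum_k|\varphi(k)-\varphi(k-1)|^2$.

Because $c=1$, we have $U(k)/U(k-1)=e(a_1/p)\ne1$ whenever $p\nmid k$, and similarly for $V$. Apply the preceding bound to $V1_{[0,R)}=W_0'$. Apply it also to $\psi(\lfloor x\rfloor)U(x)$, which differs from $\psi U$ by $O(H^{-1/2})$ in $L_2$. On every such unit interval we obtain
$$\int|\hat W_0|^2\gg R,\qquad\int|\widehat{\psi U}|^2\gg H.$$
Restrict (4.4) to $1/|\Lambda|\le t\le1/|\Lambda|+1$. For these $t$, the points $-\lambda t$ cover a unit interval. Hence (4.4) is $\gg RH$, with a constant independent of $K_0$.

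Let $\mathcal Y=[\lambda_*H,R-\lambda_*H]$. We have $|\Phi|\le qH$, and the points $y\notin\mathcal Y$ with $\Phi(\lambda,y)\ne0$ form a set of measure at most $4\lambda_*H$. They contribute $O(H^3)$ to (4.4). Fix $K_0$ so large that this is at most half of (4.4).

Define $\Theta(\lambda,y)=|\Phi(\lambda,y)|^2\,1_{\mathcal Y}(y)$ for $0\le y<R$, and extend it $R$-periodically in $y$. Let $\bar\Theta(\lambda)$ be its mean over a period. We have shown that
$$\int_\Lambda\bar\Theta(\lambda)\,d\lambda\gg H.\tag{4.5}$$

*Step 4: the tangent lines are equidistributed.* Put $\lambda_n=\gamma'(nH)$ and $y_n=\gamma(nH)$. On $B_1I'$ we have $|\gamma''|\asymp1/L$. Replacing $\gamma$ by its tangent at $nH$ therefore changes $S_n$ by $O(H^3/L)=O(1)$. By (P1) and (2.4),
$$|S_n|^2\ge\tfrac12\Theta(\lambda_n,y_n)-O(1).\tag{4.6}$$

Divide $\Lambda$ into equal intervals of length $\eta\asymp H^{-17/8}$. The indices $n$ with $\lambda_n$ in one such interval $\Lambda'$ form a run of $\nu\asymp\eta L/H$ consecutive integers. The second derivative of $n\mapsto\gamma(nH)/R$ has modulus $\asymp1/L$. Van der Corput's estimate [5, Theorem 2.2] gives, for $k\geq1$,
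$$\Big|\sum_{\lambda_n\in\Lambda'}e(ky_n/R)\Big|\ll\nu\,(k/L)^{1/2}+(L/k)^{1/2}.$$
Apply the Erdős-Turán inequality [7] with $k\le L^{1/3}$. The points $y_n/R$ of the run have discrepancy modulo one
$$\ll L^{-1/3}+L^{1/2}/\nu\ll H^{-25/8}.$$

Since $|\Phi|\ll H$ and $W_0$ is 1-Lipschitz, $\Theta$ has variation $O(H^2R)=O(H^4)$ over a period in $y$. It has Lipschitz constant $O(H^3)$ in $\lambda$. Koksma's inequality [7] now gives
$$\frac1\nu\sum_{\lambda_n\in\Lambda'}\Theta(\lambda_n,y_n)=\frac1\eta\int_{\Lambda'}\bar\Theta(\lambda)\,d\lambda+O(H^{7/8}).$$
Multiply by $\nu$, sum over the intervals $\Lambda'$, and use (4.5). We find $\sum_n\Theta(\lambda_n,y_n)\gg L$. Together with (4.6), this proves (4.3). ∎

The integral $\int(F_{\kappa(N)}-F)^2\,dF$ is the squared $L_2$-discrepancy of the points $F(X)$, $X\in Q_{\kappa(N)}$. It equals their squared integration error averaged over Wiener measure. So, under the hypothesis of Theorem 4.1, the average variance bound of Wang and Hickernell [16], recalled in [11, Section 3], does not extend to the accepted points.

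A lower bound also holds for each fixed start, including the classical one.

**Corollary 4.2.** *Suppose that $w$ satisfies the hypothesis of Theorem 4.1 and has bounded variation. Let $0<\theta<1/200$. For every start, $D_F^*(Q_{\kappa(N)})\ge N^{-1+\theta}$ for infinitely many $N$.*

*Proof.* Suppose this fails for a start $\xi$. By (2.1), $\sup_t|\Delta_n(t;\xi)|\ll n^\theta$ for all $n\geq1$.

Use the grid with $L=N^2$, so that $B\ll N^4$. For any start $\xi'$, there is an $m$ with $0\le m<B$ such that $z_n(\xi')$ and $z_{m+n}(\xi)$ lie in the same box for all $n$. Since $w$ has bounded variation, the boxes on which $f_t$ is not constant have total area $O(1/L)$. Let $X$ count the indices $n<N$ for which $z_n(\xi')$ lies in such a box. Then
$$|\Delta_N(t;\xi')|\le|\Delta_{m+N}(t;\xi)-\Delta_m(t;\xi)|+2X\ll N^{4\theta}+X.$$
For random $\xi'$ we have $\mathbb EX^2\le N\,\mathbb EX\ll N^2/L=1$. Hence $\mathbb E\,\Delta_N(t;\xi')^2\ll N^{8\theta}$, uniformly in $t$. This contradicts (4.1). ∎

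## 5. Applications

### 5.1. Generating the gamma distribution

Cheng's algorithm [4] for shape $\alpha>1$ is one of the generators tested in [11]. Put $a=(2\alpha-1)^{-1/2}$ and $\tau=u/(1-u)$. The proposal is $\alpha\tau^a$, and the acceptance function is
$$w(u)=\tfrac14e^{\alpha}\,u^{-2}\,\tau^{a\alpha+1}\exp(-\alpha\tau^a).$$
Since $1/u=1+1/\tau$ and $d\tau/du=(1+\tau)^2$, the quotient $w''/w$ is a finite linear combination of real powers of $\tau$. It is not identically zero, because $w$ is positive and decays faster than any power of $1-u$ as $u\to1$. So $w''$ has finitely many zeros.

Corollaries 3.5 and 4.2 and Theorem 4.1 therefore apply. With a random start, for all large $N$,
$$N^{-49/50}\ll\Big(\mathbb E\big[D_F^*(Q_{\kappa(N)})^2\big]\Big)^{1/2}\ll N^{-1/2}e^{-\delta\omega(N)}.\tag{5.1}$$

### 5.2. Generating the beta distribution

Let $\alpha,\beta<1$, and consider the algorithm of Atkinson and Whittaker [1], with $u$ used for the proposal and $v$ for the test. It has two switching constants $t_0,p_0\in(0,1)$, and
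$$X=t_0\Big(\frac u{p_0}\Big)^{1/\alpha},\qquad w=\Big(\frac{1-X}{1-t_0}\Big)^{\beta-1}\qquad(u\le p_0),$$
$$X=1-(1-t_0)\Big(\frac{1-u}{1-p_0}\Big)^{1/\beta},\qquad w=\Big(\frac X{t_0}\Big)^{\alpha-1}\qquad(u>p_0).$$
On the first piece, $w$ is an increasing convex function of $X$, and $X$ is convex in $u$. On the second, $w$ is a decreasing convex function of $X$, and $X$ is concave in $u$. The chain rule gives $w''>0$ inside both pieces. Thus (5.1) and Corollary 4.2 hold here as well.

### 5.3. Comparison with the Sobol' sequence

Corollary 3.5 does not follow from low discrepancy alone. Take the density $f(x)=2x$ on $(0,1)$, the uniform proposal and $C=2$, so that $w(u)=u$. Drive the algorithm with the first $N=2^m$ points of the two-dimensional Sobol' sequence, where $m$ is even.

The binary digits of the two coordinates of a point are the coefficients of $P(x)$ and $P(x+1)$, where $P$ ranges over the polynomials of degree less than $m$ over $\mathbb F_2$. The point set is therefore symmetric about the diagonal. The points on the diagonal correspond to the polynomials in $x^2+x$. There are $\sqrt N$ of them, and half lie in $[0,1/2)^2$, a square that contains $N/4$ points in all.

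It follows that $N/2+\sqrt N/2+O(1)$ points are accepted, and that $N/8+\sqrt N/4+O(1)$ of these lie below $1/2$. Since $F(1/2)=1/4$,
$$D_F^*(Q_{\kappa(N)})\ge\big(\tfrac14+o(1)\big)N^{-1/2}.$$
For the same density, Halton points give $o(N^{-1/2})$.

## 6. Conclusions

For univariate targets with a piecewise convex or concave acceptance function, acceptance-rejection with Halton points converges faster than Monte Carlo. The gain comes from the coprimality of the bases. As soon as the acceptance function has a curved arc, the method also falls short of the low-discrepancy rate by a power of $N$.

We have not determined the exact rate. The saving in Theorem 3.1 is smaller than any power of $\log N$, so it establishes an advantage over Monte Carlo without accounting for the size of the gains observed in [11]. The exponents in Section 4 are not optimized, and the argument there does not cover piecewise linear acceptance functions. It would be interesting to know whether Halton points attain the exponent $3/4$ known for stratified inputs [19].
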